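\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dens}{dens}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{Goal-oriented Transmission Scheduling for Unstable Plants: The Worst-case Density of Convex Ages up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-guided learning for remote estimation penalizes a critic that is not convex in the age of information (AoI), on the ground that convexity holds at large ages. We determine how much of this convexity is guaranteed. Consider any number of devices sharing i.i.d.\ fading channels, with positive definite noise covariances and finite optimal discounted cost. Vary the AoI of one device and fix the rest of the state. Suppose that its plant has dimension at most $r$ and spectral radius $\rho>1$, and let $\beta$ be the discount factor times the smallest packet drop rate. We prove that the optimal value function is convex on a set of ages of lower density at least $1/\Lambda$, where
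\[
\Lambda=\min\Big\{\Big\lfloor \frac{r^2}{2}\Big\rfloor+1,\ r+\frac{1+\ln r}{\ln\rho^2},\ \frac{\ln(1/\beta)}{\ln\rho^2}\Big\}.
\]
For all feasible $r$, $\rho$ and $\beta$ we construct a system that attains this bound up to an absolute constant factor. The construction uses Singer difference sets. Each of the three terms also has the exact leading constant in some regime. Asymptotic convexity already fails for an explicit two-dimensional plant: when the drop rates are at most $0.2$, both its estimation error and the optimal value function are strictly concave at every large odd age.
\end{abstract}

\section{Introduction}\label{sec:intro}
A \textbf{goal-oriented} scheduler judges a packet by its effect on an application. In remote state estimation, the relevant quantity is the mean-square error (MSE) at the receiver. When the sensors run steady-state Kalman filters, the MSE of each plant is a non-decreasing function of its \textbf{age of information} (AoI)~\cite{shi,kluegel}. Allocating channels is then a Markov decision process (MDP) on the vector of ages. This MDP is too large to solve exactly, so it matters which properties of its solution a learning algorithm may take for granted.

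\subsection{Structural Properties in Transmission Scheduling}
Monotonicity of the optimal value function was used to guide deep reinforcement learning (DRL) in~\cite{se,mono}. Chen and Liu~\cite{source} added convexity. Their Lemma~2 states that the MSE of a plant is convex at all large ages. Their Theorem~3 and Proposition~1 pass from convex costs to asymptotic convexity of the optimal value function. Their algorithm, SUDO-DRL, tests the inequality
\begin{equation}\label{eq:test}
v(\delta-1)+v(\delta+1)\ge 2v(\delta)
\end{equation}
along single AoI coordinates of the critic and penalizes violations.

The proof of that lemma treats the dominant part of the MSE increments as a single positive term. If several eigenvalues have maximal modulus, for example a complex conjugate pair, the dominant part can oscillate. The lemma is then false, as Section~\ref{sec:example} shows. We therefore ask: \emph{at what fraction of the ages must the optimal value function pass the test~\eqref{eq:test}?} We are not aware of an earlier quantitative answer.

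\subsection{Oscillating Sequences and Sparse Sums of Squares}
The second differences of the MSE satisfy a linear recurrence. Bell and Gerhold~\cite{bell} proved that the positivity set of such a sequence has a density, and Kelmendi~\cite{kelmendi} showed how to approximate it for a given sequence. Our question is extremal. It also concerns the value function of a multi-device MDP, and only recurrences that a Kalman filter can produce.

The last restriction leads to sums of squares with few frequencies. Fawzi, Saunderson and Parrilo~\cite{fsp} represent nonnegative functions of degree $d$ on $\mathbb Z_q$, for $d\mid q$, with $O(d\log(q/d))$ frequencies. We need step functions, whose degree is of order $q$. We combine their device of translating blocks of frequencies with Singer difference sets~\cite{singer}, whose flat Fourier transform is familiar from codebook design~\cite{xia}.

Our contributions are the following.
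\begin{enumerate}
\item For every system with positive definite noise covariances and finite optimal cost, and every unstable plant in it, we prove that~\eqref{eq:test} holds on a set of ages of lower density at least $1/\Lambda$ (Theorem~\ref{th:lower}). Neither convex costs nor co-located devices are assumed.
\item We show that $1/\Lambda$ is the worst case up to an absolute constant, simultaneously in the dimension, the spectral radius and the discounted drop rate (Theorem~\ref{th:upper}). In particular, for weakly unstable plants of dimension $r$, the optimal value function can be strictly concave at all but one in $\Theta(r^2)$ ages.
\item We find the exact constant in three regimes: large dimension with lossy channels, large dimension with lossless channels, and dimension at most six with weak instability (Theorem~\ref{th:sharp}).
\end{enumerate}

\textbf{Outline:} Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the matching systems. Section~\ref{sec:example} works out a two-dimensional example, and Section~\ref{sec:conclusion} concludes.

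\section{System Model}\label{sec:model}
We use the remote estimation model of~\cite{source}, with $N$ devices and $M<N$ channels.

\subsection{Communication Model}
The $N\times M$ channel state matrices $\mb G_t=(g_{n,m,t})$ take finitely many values and are i.i.d.\ over time. After observing $\mb G_t$, the scheduler gives each channel to one device, with at most one channel per device. A packet sent in channel state $g$ is lost with probability $\psi(g)$, independently of other packets. The smallest and largest drop rates are $\psi_{\min}$ and $\psi_{\max}$. The AoI $\delta_{n,t}$ of device $n$ returns to $1$ after a delivery and otherwise grows by one.

\subsection{Remote Estimation Performance Metric}
Device $n$ observes a real linear plant with system matrix $\mb A_n$, measurement matrix $\mb C_n$, process noise covariance $\mb W_n\succ0$ and measurement noise covariance $\mb V_n\succ0$. The pair $(\mb A_n,\mb C_n)$ is detectable. Let $h_n(\mb X)=\mb A_n\mb X\mb A_n^\top+\mb W_n$. Omitting the index $n$, the steady-state filter covariance is the unique positive semidefinite solution~\cite{anderson} of
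\begin{equation}\label{eq:riccati}
\bar{\mb P}=\bm\Pi-\bm\Pi\mb C^\top(\mb C\bm\Pi\mb C^\top+\mb V)^{-1}\mb C\bm\Pi,\quad \bm\Pi=h(\bar{\mb P}).
\end{equation}
The cost of device $n$ is its MSE, $c_n(\delta)=\Tr h_n^\delta(\bar{\mb P}_n)$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Optimal V Function}
For a discount factor $\gamma\in(0,1)$, the optimal V function is
\[
\upsilon^*(\bm\delta,\mb G)=\inf_\pi\ \mathbb E^\pi_{\bm\delta,\mb G}\Big[\sum_{t\ge0}\gamma^t\sum_{n=1}^Nc_n(\delta_{n,t})\Big],
\]
where $\pi$ ranges over all causal policies. Every system below is required to satisfy the following assumption.

\begin{assumption}[Finite optimal cost]\label{as:finite}
$\upsilon^*(\mb 1,\mb G)<\infty$ for every $\mb G$, where $\mb 1=(1,\dots,1)$.
\end{assumption}

\begin{lemma}[Finiteness and growth of the optimal V function]\label{lem:finite}
Assumption~\ref{as:finite} holds if $\gamma\psi_{\max}\rho(\mb A_j)^2<1$ for all $j$, where $\rho(\cdot)$ is the spectral radius. Under Assumption~\ref{as:finite} there is a constant $L$ such that, for all $j$, $\delta\ge1$, $t\ge0$ and all states,
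\begin{align}
c_j(\delta+t)&\le L\,c_j(\delta)\,c_j(1+t),\label{eq:submult}\\
\upsilon^*(\bm\delta,\mb G)&\le L\textstyle\sum_j c_j(\delta_j).\label{eq:apriori}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\subsection{Convexity Density}
Fix a device $n$ whose plant has spectral radius $\rho>1$. Fix also the other ages and the channel state $\mb G$. We write $v(\delta)$ for $\upsilon^*$ as a function of $\delta=\delta_n$, drop the index $n$ from the plant, and put
\[
\beta=\gamma\psi_{\min},\qquad \eta=\ln\rho^2,\qquad \kappa=\ln(1/\beta).
\]
If $\beta=0$, then $\kappa=\infty$ and $\eta/\kappa=0$. Proposition~\ref{prop:asym} below shows that Assumption~\ref{as:finite} forces $\beta\rho^2<1$, that is, $\eta<\kappa$.

\begin{definition}[Convexity density]
The function $v$ is \emph{convex at} $\delta\ge2$ if~\eqref{eq:test} holds, \emph{strictly convex} if it holds strictly, and \emph{strictly concave} if it fails. Its convexity density is
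\[
\dens(v)=\liminf_{T\to\infty}\frac1T\,\#\{2\le\delta\le T: v\text{ is convex at }\delta\}.
\]
\end{definition}

This uses the same test as the critic-convexity score of~\cite{source}. It weights the ages uniformly, whereas that score samples them from a trajectory. Convexity at all large ages implies $\dens(v)=1$.

\begin{problem}
For $r\ge1$, $\rho>1$ and $0\le\beta<\rho^{-2}$, find $D(r,\rho,\beta)=\inf\dens(v)$. The infimum is over all systems with $\gamma\psi_{\min}=\beta$, all devices whose plant has dimension at most $r$ and spectral radius $\rho$, and all values of the rest of the state.
\end{problem}

The answer is expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(r,\rho,\beta)=\min\Big\{\Big\lfloor \frac{r^2}{2}\Big\rfloor+1,\ r+\frac{1+\ln r}{\eta},\ \frac{\kappa}{\eta}\Big\},
\end{equation}
which is non-decreasing in $r$.

\section{Guaranteed Convexity of the Optimal V Function}\label{sec:lower}
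\subsection{Increments at Large AoI}
\begin{definition}[Profile]
A \emph{profile of order $s$} is a function
\[
\phi(d)=\Big\|\sum_{j=1}^s z_j^d u_j\Big\|^2,\qquad d\in\mathbb Z,
\]
with $\inf_d\phi(d)>0$. Here the $u_j$ lie in a complex Hilbert space, and $\{z_1,\dots,z_s\}$ is a set of $s$ points of the unit circle that is closed under conjugation.
\end{definition}

Let $\psi_*(\mb G)=\min_m\psi(g_{n,m})$ be the drop rate on the best channel of device $n$. Put $\bar\psi=\mathbb E[\psi_*(\mb G_t)]$ and
\[
\omega_0=1,\qquad \omega_t=\gamma^t\psi_*(\mb G)\,\bar\psi^{\,t-1}\quad(t\ge1),
\]
with $0^0=1$.

\begin{proposition}[Asymptotic form of the optimal V function]\label{prop:asym}
We have $\beta\rho^2\le\gamma\bar\psi\rho^2<1$ and, as $\delta\to\infty$,
\begin{equation}\label{eq:vasym}
v(\delta)=\sum_{t\ge0}\omega_t\,c(\delta+t)+o(c(\delta)).
\end{equation}
Moreover, there are an integer $k\ge0$ and a profile $\phi$ with
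\begin{align}
v(d+1)-v(d)&=\rho^{2d}d^{2k}\big(\phi(d)+o(1)\big),\label{eq:incr}\\
\beta\rho^2\phi(d)&\le\phi(d-1)\quad\text{for all }d.\label{eq:cap}
\end{align}
The order of $\phi$ is at most the number of distinct eigenvalues of $\mb A$ of modulus $\rho$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

\subsection{Lower Bound on the Convexity Density}
\begin{theorem}[Guaranteed convexity density]\label{th:lower}
In a system satisfying Assumption~\ref{as:finite}, let the plant of device $n$ have spectral radius $\rho>1$ and at most $r$ distinct eigenvalues of modulus $\rho$. For any fixed values of the other ages and of $\mb G$, the ages at which $v$ is strictly convex have lower density at least $1/\Lambda(r,\rho,\beta)$. In particular, $D(r,\rho,\beta)\ge1/\Lambda(r,\rho,\beta)$.
\end{theorem}

\begin{proof}
Let $\phi$ be the profile of Proposition~\ref{prop:asym}, and let $s\le r$ be its order. By~\eqref{eq:incr}, the second difference of $v$ at $d$ equals
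\begin{equation}\label{eq:second}
\rho^{2d}d^{2k}\big(\phi(d)-e^{-\eta}\phi(d-1)+o(1)\big).
\end{equation}
Fix $0<\eta'<\eta$ and define
\[
\mathcal X=\{d\in\mathbb Z:\phi(d)>e^{-\eta'}\phi(d-1)\},\quad X_T=|\mathcal X\cap[1,T]|.
\]
On $\mathcal X$ we have $\phi(d)-e^{-\eta}\phi(d-1)\ge(e^{-\eta'}-e^{-\eta})\inf\phi>0$. Hence $v$ is strictly convex at all large $d\in\mathcal X$. We bound $X_T$ in three ways. The theorem then follows by letting $\eta'\uparrow\eta$.

(a) \emph{Dimension.} The frequencies of $\phi$ are among the products $z_j\bar z_l$. By closure under conjugation, these are the products $z_jz_l$ with $j\le l$. At least $\lceil s/2\rceil$ of these $s(s+1)/2$ pairs have product $1$. So at most $\ell=\lfloor s^2/2\rfloor$ frequencies differ from $1$. The sequence $f(d)=\phi(d)-\phi(d-1)$ has no constant term, and its shifts therefore lie in a real vector space of dimension at most $\ell$.

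Let $\epsilon=(1-e^{-\eta'})\inf\phi$ and take an integer $T_0>\sup\phi/\epsilon$. For every $d$,
\[
\frac1{T_0}\sum_{t=1}^{T_0}f(d+t)=\frac{\phi(d+T_0)-\phi(d)}{T_0}>-\epsilon .
\]
By Carath\'eodory's theorem, the left side, as a sequence in $d$, is a convex combination of $\ell+1$ shifts $f(\cdot+t_0),\dots,f(\cdot+t_\ell)$. Thus every $d$ has an index $i$ with $f(d+t_i)>-\epsilon$, which implies $d+t_i\in\mathcal X$. So $\ell+1$ translates of $\mathcal X$ cover $\mathbb Z$, and
\[
X_T\ge \frac{T}{\lfloor s^2/2\rfloor+1}-O(1).
\]

(b) \emph{Instability.} As in Tur\'an's power sum method~\cite{montgomery}, we use a function that annihilates the frequencies. Put $\theta=e^{-\eta'}s/(s+1)$ and
\[
B(\zeta)=\prod_{j=1}^s\frac{1-z_j\zeta}{1-\theta z_j\zeta}=\sum_{t\ge0}b_t\zeta^t,\qquad |\zeta|<1/\theta .
\]
On the circle $|\zeta|=\theta^{-1/2}$ each factor has modulus $\theta^{-1/2}$. Parseval's identity gives $\sum_t|b_t|^2\theta^{-t}=\theta^{-s}$. Since $b_0=1$ and $B(1/z_j)=0$, the vector $u(d)=\sum_jz_j^du_j$ satisfies $u(d)=-\sum_{t\ge1}b_tu(d-t)$. By the Cauchy--Schwarz inequality,
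\begin{equation}\label{eq:predict}
\phi(d)\le\theta^{-s}\sum_{t\ge1}\theta^t\phi(d-t).
\end{equation}
Let $R(d)=\sup_{t\le d}e^{\eta't}\phi(t)$, which is finite. We have $\sum_{t\ge1}(\theta e^{\eta'})^t=s$ and $\theta^{-s}\le e^{\eta's+1}$. So~\eqref{eq:predict} yields $R(d)\le s\,e^{\eta's+1}R(d-1)$ for all $d$. For $d\notin\mathcal X$ we have $R(d)=R(d-1)$. Finally, $R(T)\ge e^{\eta'T}\inf\phi$. Taking logarithms gives
\[
X_T\,(\eta's+1+\ln s)\ge\eta'T-O(1).
\]

(c) \emph{Packet loss.} Let $\beta>0$. By~\eqref{eq:cap}, $\ln\phi(d)-\ln\phi(d-1)$ is at most $\kappa-\eta$ on $\mathcal X$. It is at most $-\eta'$ off $\mathcal X$. Since $\ln\phi$ is bounded, summing over $d\in[1,T]$ gives
\[
X_T\,(\kappa-\eta+\eta')\ge\eta'T-O(1).\qedhere
\]
\end{proof}

\begin{remark}[Few dominant eigenvalues]
If only one eigenvalue has modulus $\rho$, then $\phi$ is constant and~\eqref{eq:second} is positive at all large ages. With two such eigenvalues, the density is at least $1/3$. A small density thus requires many eigenvalues of equal modulus.
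\end{remark}

\begin{remark}[Convexity over long chords]
Theorem~3 of~\cite{source} concerns triples $\delta'\ge\delta\gg\delta''$. For an unstable plant, its conclusion holds even if the cost is not convex. By~\eqref{eq:incr}, there is $a>0$ such that every chord starting at a large $\delta$ has slope at least $a\,v(\delta)$. The chord from $\delta''$ to $\delta$ has slope at most $v(\delta)/(\delta-\delta'')$, which is smaller once $\delta-\delta''>1/a$. The next section shows how much is lost when long chords are replaced by the unit steps in~\eqref{eq:test}.
\end{remark}

\section{Systems with the Least Convexity}\label{sec:upper}
Throughout this section every link has the same drop rate $\psi$, so the devices are co-located in the sense of~\cite{source}. Then $\beta=\gamma\psi$ and $\omega_t=\beta^t$. We assume $\beta\rho^2<1$. The numbers $N>M$ and the other plants are arbitrary, subject to Assumption~\ref{as:finite}. By Lemma~\ref{lem:finite}, all $N$ devices may, for instance, carry the plant that we construct.

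\subsection{Prescribing the Increments}
Write $\ee(x)=e^{2\pi ix}$. Let $\mathcal F\subseteq\mathbb Z_q$ be nonempty and \emph{symmetric}, meaning $\mathcal F=-\mathcal F$. Let $\mathcal C(\mathcal F)$ be the convex cone of finite sums of functions
\[
d\mapsto\Big|\sum_{j\in\mathcal F}a_j\,\ee(jd/q)\Big|^2,\qquad a_j\in\mathbb C,
\]
on $\mathbb Z_q$. It contains the nonnegative constants.

\begin{definition}[Pattern]
A \emph{$(q,m)$-pattern} is a sequence $Y:\mathbb Z\to(0,\infty)$ with $Y(d+q)=\rho^{2q}Y(d)$ such that $Y(d)>Y(d-1)$ for $m$ residues $d$ modulo $q$, and $Y(d)<Y(d-1)$ for the others. We associate with it the $q$-periodic function
\[
\phi_Y(d)=\rho^{-2d}\big(Y(d)-\beta Y(d+1)\big).
\]
\end{definition}

\begin{lemma}[Realization by a plant]\label{lem:real}
Let $Y$ be a $(q,m)$-pattern with $\phi_Y-\epsilon\in\mathcal C(\mathcal F)$ for some $\epsilon>0$. Then there is a plant of dimension $|\mathcal F|$ and spectral radius $\rho$, with a scalar measurement, for which
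\[
v(d+1)-v(d)=Y(d)+o(\rho^{2d})\quad\text{and}\quad\dens(v)=m/q .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:real}.\end{proof}

\subsection{Monotone Functions with Few Frequencies}
We want a pattern that rises once in a period of order $|\mathcal F|^2$. To match the term $\ln r$ in~\eqref{eq:Lambda}, the rise must be as large as a fixed power of $|\mathcal F|$. The next result provides both features.

\begin{proposition}[Sparse sums of squares for monotone functions]\label{prop:sos}
There is an absolute constant $C_0$ with the following property. Let $p=8^j$ with $j\ge1$, and let $q=p^2+p+1$. There is a symmetric set $\mathcal F\subseteq\mathbb Z_q$ with $|\mathcal F|\le9p$ such that
\[
f+C_0\,p^{-1/6}\in\mathcal C(\mathcal F)
\]
for every non-increasing $f:\{0,\dots,q-1\}\to[0,1]$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sos}.\end{proof}

\subsection{Matching Upper Bounds}
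\begin{theorem}[Worst-case convexity density]\label{th:upper}
There is an absolute constant $C$ such that, for all $r\ge1$, $\rho>1$ and $0\le\beta<\rho^{-2}$,
\[
\frac1{\Lambda(r,\rho,\beta)}\le D(r,\rho,\beta)\le\frac{C}{\Lambda(r,\rho,\beta)} .
\]
The upper bound is achieved for every $N>M\ge1$, with a constant drop rate and a scalar measurement.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound we use two patterns.

(a) \emph{Period $r$.} We show that
\begin{equation}\label{eq:short}
D(r,\rho,\beta)\le\frac mr,\qquad m=\Big\lfloor\frac{r\eta}{\kappa}\Big\rfloor+1 .
\end{equation}
Since $\eta<\kappa$, we have $m\le r$, and the case $m=r$ is trivial. If $m<r$, choose $\mu$ with $r\eta/m<\ln\mu<\kappa$. Define $\nu>0$ by $\mu^m\nu^{r-m}=\rho^{2r}$, so that $\nu<1<\mu$. Let $Y(d)/Y(d-1)$ equal $\mu$ on $m$ residues modulo $r$ and $\nu$ on the others. This is an $(r,m)$-pattern, and $\phi_Y>0$ because $\beta\mu<1$. The cone $\mathcal C(\mathbb Z_r)$ contains every nonnegative function. Lemma~\ref{lem:real} gives~\eqref{eq:short}.

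(b) \emph{One rise in a long period.} For $\nu\in(0,1)$, define a $(q,1)$-pattern by
\begin{equation}\label{eq:onerise}
Y(d)=\nu^d,\qquad 0\le d<q .
\end{equation}
As $\nu\uparrow1$, the function $\phi_Y$ tends to
\begin{equation}\label{eq:limit}
d\mapsto\begin{cases}(1-\beta)e^{-\eta d},&0\le d\le q-2,\\ (1-\beta e^{\eta q})e^{-\eta(q-1)},&d=q-1.\end{cases}
\end{equation}
Take $p$, $q$ and $\mathcal F$ as in Proposition~\ref{prop:sos}, and suppose that
\begin{equation}\label{eq:cond}
9p\le r,\qquad \eta q\le\kappa/2,\qquad e^{-\eta q}\ge2C_0\,p^{-1/6}.
\end{equation}
Then $1-\beta e^{\eta q}\ge1-\sqrt\beta>(1-\beta)/2$. So~\eqref{eq:limit} is strictly decreasing, and its last value exceeds $e^{-\eta q}/2$ times its first. Both facts hold for $\phi_Y$ when $\nu$ is close to $1$. Hence $\phi_Y/\phi_Y(0)=f+a$, where $f$ is non-increasing with values in $[0,1]$ and $a>C_0p^{-1/6}$. Proposition~\ref{prop:sos} and Lemma~\ref{lem:real} give $D\le1/q$.

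(c) \emph{Choice of the period.} Write $\Lambda=\Lambda(r,\rho,\beta)$, and let $\Lambda_0\ge96^2$ be a large absolute constant. If $\Lambda\le\Lambda_0$, a scalar plant gives $D\le1\le\Lambda_0/\Lambda$. If $\Lambda\le2r$, then~\eqref{eq:short} gives $D\le\eta/\kappa+1/r\le3/\Lambda$.

Otherwise $\Lambda>\max\{2r,\Lambda_0\}$. The three terms of~\eqref{eq:Lambda} then give
\[
\Lambda\le r^2,\qquad \eta\Lambda\le2(1+\ln r)\le4\ln\Lambda,\qquad\eta\Lambda\le\kappa .
\]
Let $p$ be the largest power of $8$ with $p\le\sqrt\Lambda/12$. Then $p\ge8$, $p>\sqrt\Lambda/96$ and $\Lambda/96^2\le q\le2p^2\le\Lambda/72$. The first two conditions in~\eqref{eq:cond} follow at once. The third holds when $\Lambda_0$ is large enough, because $e^{-\eta q}\ge\Lambda^{-1/18}$ and $p^{-1/6}\le96^{1/6}\Lambda^{-1/12}$. Thus $D\le96^2/\Lambda$.
\end{proof}

\begin{theorem}[Exact constants in three regimes]\label{th:sharp}
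Let $\rho>1$ and $0\le\beta<\rho^{-2}$.
\begin{enumerate}
\item For all $r$, $\ \eta/\kappa\le D(r,\rho,\beta)\le\eta/\kappa+1/r$. Thus, for $\beta>0$,
\[
\lim_{r\to\infty}D(r,\rho,\beta)=\frac{\ln\rho^2}{\ln(1/\beta)} .
\]
\item If $\beta\rho^{2r}<1$, then $r\le1/D(r,\rho,\beta)\le r+(1+\ln r)/\eta$. Thus $\lim_{r\to\infty}rD(r,\rho,0)=1$.
\item For $2\le r\le6$ and each $\beta\in[0,1)$, there is $\rho_0>1$ such that
\[
D(r,\rho,\beta)=\frac1{\lfloor r^2/2\rfloor+1}\qquad\text{for }1<\rho<\rho_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1) and 2) follow from Theorem~\ref{th:lower} and~\eqref{eq:short}. For part 3), let $q=\lfloor r^2/2\rfloor+1$ and take the following sets of size $r$:
\[
\begin{array}{c|c|l}
r&q&\mathcal F\\\hline
2&3&\{\pm1\}\\
3&5&\{0,\pm1\}\\
4&9&\{\pm1,\pm2\}\\
5&13&\{0,\pm1,\pm5\}\\
6&19&\{\pm1,\pm7,\pm8\}
\end{array}
\]
In each row $\mathcal F-\mathcal F=\mathbb Z_q$. If $l=j-j'$ with $j,j'\in\mathcal F$, then
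\[
1+\cos(2\pi ld/q+\vartheta)=\tfrac12\big|e^{i\vartheta}\ee(jd/q)+\ee(j'd/q)\big|^2
\]
lies in $\mathcal C(\mathcal F)$ for every $\vartheta$. These cosines span the real functions on $\mathbb Z_q$ and occur with both signs. Hence every positive constant is an interior point of $\mathcal C(\mathcal F)$.

For the pattern~\eqref{eq:onerise}, $\phi_Y$ tends to the constant $1-\beta$ as $(\rho,\nu)\to(1,1)$. Lemma~\ref{lem:real} therefore gives $D\le1/q$ for $\rho$ near $1$. Theorem~\ref{th:lower} gives the reverse inequality.
\end{proof}

\begin{remark}[Violations at small ages]
If $M\ge2$ and $\beta\rho(\mb A_j)^2<1$ for all $j$, the pattern can be imposed at every age. Multiply both noise covariances of the constructed plant by $\alpha$, which multiplies its cost by $\alpha$. Let $\alpha v_1(\delta)$ be its discounted cost when it transmits in every slot. Then $v_1(d+1)-v_1(d)=Y(d)$ exactly, and $v\ge\alpha v_1$ since $c$ is non-decreasing. Now reserve one channel for this device and serve the others on a second channel as in Appendix~\ref{app:finite}. This shows that $v\le\alpha v_1+C_1$, with $C_1$ independent of $\alpha$ and $\delta$. So, for fixed other ages and large $\alpha$, the second difference of $v$ has the sign of $Y(\delta)-Y(\delta-1)$ at every $\delta\ge2$.
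\end{remark}

\section{Numerical Example}\label{sec:example}
The experiments in~\cite{source} use two-dimensional plants with scalar measurements, spectral radii in $(1,1.3)$ and drop rates at most $0.2$. Every such system satisfies Assumption~\ref{as:finite} by Lemma~\ref{lem:finite}. Within these ranges, take
\[
\mb A=\begin{bmatrix}0&-3\\ \frac12&0\end{bmatrix},\quad \mb C=\begin{bmatrix}1&0\end{bmatrix},\quad \mb W=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad \mb V=5 .
\]
The pair $(\mb A,\mb C)$ is observable and $\rho=\sqrt{3/2}\approx1.22$. Equation~\eqref{eq:riccati} is solved by $\bar{\mb P}=\operatorname{diag}(4,2)$ and $\bm\Pi=\operatorname{diag}(20,2)$. The increments $y(d)=c(d+1)-c(d)$ satisfy $y(0)=16$, $y(1)=4$ and $y(d+2)=\frac94y(d)$. Hence
\[
c(1),c(2),c(3),\ldots=22,\ 26,\ 62,\ 71,\ 152,\ \ldots
\]
The MSE is strictly concave at every odd age $\delta\ge3$. This contradicts~\cite[Lemma~2]{source}.

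Now place this plant in any system that satisfies Assumption~\ref{as:finite} and has drop rates at most $0.2$. Then $\omega_t\le0.2^t$. By~\eqref{eq:vasym}, the second difference of $v$ at $\delta$, divided by $y(\delta-1)$, is
\[
\sum_{t\ge0}\omega_t\,\frac{y(\delta+t)-y(\delta+t-1)}{y(\delta-1)}+o(1).
\]
For odd $\delta$, the terms with even $t$ are nonpositive, and the sum is at most
\[
-\frac34+2\sum_{i\ge0}0.2^{2i+1}\Big(\frac94\Big)^i=-\frac34+\frac{0.4}{0.91}<-0.3 .
\]
For even $\delta$, the sum is similarly at least $8-1.35/0.91>6$. So $v$ is strictly concave at every large odd age and $\dens(v)=1/2$. This holds for every $N$, $M$, $\gamma$, fading law and value of the rest of the state.

\section{Conclusion}\label{sec:conclusion}
For unstable plants, the optimal value function of remote estimation scheduling need not be convex at all large ages. It is convex on a set of ages of lower density at least $1/\Lambda$, and this is the worst case up to an absolute constant. A unit-step convexity penalty can therefore act against the exact value function at arbitrarily large ages. Two questions remain open here: the exact value of $D(r,\rho,\beta)$ in general, and the effect of these violations on the policies that a DRL algorithm learns.

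\appendices
\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}
Start from the age vector $\mb 1$. Serve the devices cyclically on one channel, moving on only after a success, and assign the other channels arbitrarily. If a device has age $a>N$ at time $t$, then $t\ge a-1$ and this channel had fewer than $N$ successes in the last $a-1$ slots. That event has probability at most $a^N\psi_{\max}^{a-N}$. The discounted cost of device $j$ is thus at most
\[
\frac1{1-\gamma}\Big(c_j(N)+\sum_{a>N}\gamma^{a-1}a^N\psi_{\max}^{a-N}c_j(a)\Big).
\]
Now $c_j(a)$ is at most a polynomial in $a$ times $\max\{1,\rho(\mb A_j)\}^{2a}$. So the sum is finite under the stated condition.

Let $w>0$ be the smallest eigenvalue of all the $\mb W_j$. For $\delta\ge1$ put $\alpha=c_j(\delta)/w\ge1$. Then
\[
h_j^\delta(\bar{\mb P}_j)\preceq c_j(\delta)\mb I\preceq\alpha\,h_j(\bar{\mb P}_j).
\]
The map $h_j$ is monotone and satisfies $h_j(\alpha\mb X)\preceq\alpha h_j(\mb X)$. Applying it $t$ times and taking traces gives~\eqref{eq:submult} with constant $1/w$.

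Finally, start from $(\bm\delta,\mb G)$ and run a policy as though the initial ages were $\mb 1$. Until its first delivery, device $j$ has true age $\delta_j+t$ and simulated age $1+t$. Afterwards the two ages agree. Hence
\[
\upsilon^*(\bm\delta,\mb G)\le w^{-1}\max_jc_j(\delta_j)\ \upsilon^*(\mb 1,\mb G).
\]
There are finitely many $\mb G$, so~\eqref{eq:apriori} follows.

\section{Proof of Proposition~\ref{prop:asym}}\label{app:asym}
\emph{Step 1: cost increments.} By~\eqref{eq:riccati}, $\mb K=h(\bar{\mb P})-\bar{\mb P}\succeq0$. Since $h^{d+1}(\bar{\mb P})-h^d(\bar{\mb P})=\mb A^d\mb K(\mb A^d)^\top$, we have
\begin{equation}\label{eq:y}
y(d):=c(d+1)-c(d)=\|\mb A^d\mb K^{1/2}\|_F^2 .
\end{equation}
Also,
\begin{equation}\label{eq:clower}
c(d+1)\ge\Tr\big(\mb A^d\mb W(\mb A^d)^\top\big)\ge\lambda_{\min}(\mb W)\rho^{2d}.
\end{equation}
For large $d$, the Jordan form gives $\mb A^d\mb K^{1/2}=\sum_\lambda\lambda^d\mb R_\lambda(d)$. The sum is over the distinct nonzero eigenvalues, and $\mb R_\lambda$ is a matrix polynomial whose columns lie in the generalized eigenspace of $\lambda$. By~\eqref{eq:y} and~\eqref{eq:clower}, some $\mb R_\lambda$ with $|\lambda|=\rho$ is nonzero.

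Let $k$ be the largest degree of these polynomials with $|\lambda|=\rho$. Let $\rho z_1,\dots,\rho z_s$ be the eigenvalues that attain it, and let $\mb B_1,\dots,\mb B_s$ be the leading coefficients. The set $\{z_j\}$ is closed under conjugation because $\mb A$ and $\mb K$ are real. We obtain
\begin{equation}\label{eq:yasym}
y(d)=\rho^{2d}d^{2k}\big(\phi_0(d)+o(1)\big),\quad\phi_0(d)=\Big\|\sum_jz_j^d\mb B_j\Big\|_F^2 .
\end{equation}
The spectral projector of $\rho z_1$ maps $\sum_jz_j^d\mb B_j$ to $z_1^d\mb B_1$, whose norm is a positive constant. So $\inf\phi_0>0$. Summing~\eqref{eq:yasym} gives $c(d)=O(\rho^{2d}d^{2k})$.

\emph{Step 2: lower bound on $v$.} Let $E_t$ be the event that device $n$ has no delivery in slots $0,\dots,t-1$. Given the past and $\mb G_t$, it has no delivery in slot $t$ with probability at least $\psi_*(\mb G_t)$. For $t\ge1$, the matrix $\mb G_t$ is independent of the past. So every policy has $\gamma^t\Pr(E_t)\ge\omega_t$, and
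\begin{equation}\label{eq:vlower}
v(\delta)\ge\sum_{t\ge0}\omega_t\,c(\delta+t).
\end{equation}
In particular $\omega_Tc(1+T)\to0$ as $T\to\infty$. If $\bar\psi>0$, apply~\eqref{eq:vlower} to a $\mb G$ with $\psi_*(\mb G)>0$. Together with~\eqref{eq:clower}, this gives $\gamma\bar\psi\rho^2<1$. Clearly $\beta\le\gamma\bar\psi$.

\emph{Step 3: upper bound on $v$.} Fix $T$. Give device $n$ its best channel in slots $0,\dots,T-1$, and act optimally afterwards. Then $\gamma^t\Pr(E_t)=\omega_t$ for $t\le T$. At each time $t\le T$, all ages are bounded independently of $\delta$, except the age of device $n$ on $E_t$. By~\eqref{eq:apriori} and then~\eqref{eq:submult},
\[
v(\delta)\le\sum_{t<T}\omega_t\,c(\delta+t)+L^2\omega_T\,c(1+T)\,c(\delta)+C_T,
\]
with $C_T$ independent of $\delta$. Subtract the right side of~\eqref{eq:vlower} and divide by $c(\delta)$. Letting first $\delta\to\infty$ and then $T\to\infty$ proves~\eqref{eq:vasym}.

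\emph{Step 4: the profile.} By~\eqref{eq:vasym} and Step~1,
\[
v(d+1)-v(d)=\sum_{t\ge0}\omega_t\,y(d+t)+o(\rho^{2d}d^{2k}).
\]
We have $y(d+t)/(\rho^{2d}d^{2k})=O(\rho^{2t}(1+t)^{2k})$ uniformly in $d\ge1$. Since $\gamma\bar\psi\rho^2<1$, dominated convergence gives~\eqref{eq:incr} with
\[
\phi(d)=\sum_{t\ge0}\omega_t\rho^{2t}\phi_0(d+t)\ \ge\ \phi_0(d).
\]
This is a profile with the same $z_j$ and the square-summable vectors $u_j=(\sqrt{\omega_t}\,\rho^tz_j^t\mb B_j)_{t\ge0}$. Finally, $\omega_{t+1}\ge\beta\omega_t$ for all $t\ge0$. Therefore
\[
\phi(d-1)\ge\sum_{t\ge0}\omega_{t+1}\rho^{2t+2}\phi_0(d+t)\ge\beta\rho^2\phi(d),
\]
which is~\eqref{eq:cap}.

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
\emph{Step 1: the system matrix.} Define $\mb x(d)\in\mathbb R^{|\mathcal F|}$ as follows. Each pair $\{j,-j\}\subseteq\mathcal F$ with $j\ne-j$ contributes the coordinates $\cos(2\pi jd/q)$ and $\sin(2\pi jd/q)$. Each $j\in\mathcal F$ with $j=-j$ contributes only the cosine. Then $\mb x(d+1)=\mb U\mb x(d)$ for an orthogonal matrix $\mb U$. The coordinates are linearly independent functions on $\mathbb Z_q$, so the vectors $\mb x(d)$ span $\mathbb R^{|\mathcal F|}$.

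The real and imaginary parts of $\sum_{j\in\mathcal F}a_j\ee(jd/q)$ are linear forms in $\mb x(d)$, and $\|\mb x(d)\|$ is constant. The hypothesis therefore gives $\phi_Y(d)=\mb x(d)^\top\mb H\mb x(d)$ with $\mb H\succ0$. Put
\[
\mb A=\rho\,\mb H^{1/2}\mb U\mb H^{-1/2},\qquad \mb b=\mb H^{1/2}\mb x(0).
\]
All eigenvalues of $\mb A$ have modulus $\rho$, and $\|\mb A^d\mb b\|^2=\rho^{2d}\phi_Y(d)$.

\emph{Step 2: the filter.} The vectors $\mb A^{-t}\mb b$, $t\ge1$, span the space. So, for small $w>0$,
\[
\mb P=\sum_{t\ge1}\mb A^{-t}(\mb b\mb b^\top-w\mb I)(\mb A^{-t})^\top\succ0 .
\]
With $\mb W=w\mb I$ we get $\bm\Pi:=h(\mb P)=\mb P+\mb b\mb b^\top$. Let
\[
\mb C=\mb b^\top\bm\Pi^{-1},\qquad \mb V=1-\mb b^\top\bm\Pi^{-1}\mb b .
\]
Here $\mb V>0$ because $\bm\Pi\succ\mb b\mb b^\top$. Since $\bm\Pi\mb C^\top=\mb b$ and $\mb C\bm\Pi\mb C^\top+\mb V=1$, the matrix $\mb P$ solves~\eqref{eq:riccati}.

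The matrix $\mb E=\mb I-\mb b\mb C$ has determinant $\mb V\ne0$, and direct expansion gives
\[
\mb P=\mb E\bm\Pi\mb E^\top+\mb V\,\mb b\mb b^\top\succ(\mb E\mb A)\mb P(\mb E\mb A)^\top .
\]
So $\mb E\mb A$ has spectral radius below one, and so does $\mb A\mb E=\mb A-(\mb A\mb b)\mb C$. Thus $(\mb A,\mb C)$ is detectable and $\bar{\mb P}=\mb P$.

\emph{Step 3: the value function.} By~\eqref{eq:y} with $\mb K=\mb b\mb b^\top$, we have $y(d)=Y(d)-\beta Y(d+1)$. Since $\beta\rho^2<1$, the sum $\sum_t\beta^ty(d+t)$ telescopes to $Y(d)$. Also $c(d)=O(\rho^{2d})$, so~\eqref{eq:vasym} gives $v(d+1)-v(d)=Y(d)+o(\rho^{2d})$. The sequence $\rho^{-2d}(Y(d)-Y(d-1))$ is periodic and never zero. It therefore determines the sign of the second difference of $v$ at all large $d$, and $\dens(v)=m/q$.

\section{Proof of Proposition~\ref{prop:sos}}\label{app:sos}
We use two classical results. Singer's theorem~\cite{singer} states that for a prime power $p$ and $q_p=p^2+p+1$, there is a set $\mathcal S\subset\mathbb Z_{q_p}$ of size $p+1$ such that each nonzero residue is a difference of two elements of $\mathcal S$ in exactly one way. The Fej\'er--Riesz theorem states that a nonnegative trigonometric polynomial of degree at most $n$ equals $|P|^2$ for some $P$ with frequencies in $\{0,\dots,n\}$.

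\begin{lemma}[Frequency reduction by a Singer set]\label{lem:singer}
For each prime power $p$ there is a set $\mathcal T_p$ of at most $2p+2$ integers with the following property. For every $P(x)=\sum_{j=0}^{q_p-1}a_j\ee(jx)$, the function
\[
|P(x)|^2+p\sum_j|a_j|^2
\]
is a sum of squared moduli of trigonometric polynomials with frequencies in $\mathcal T_p$.
\end{lemma}
\begin{proof}
Let $\mathcal T_p$ consist of the integers $t$ with $|t|<q_p$ whose residue lies in $\mathcal S$. For $0\le\tau<q_p$, put
\[
P_\tau(x)=\sum_{j:\ j-\tau\in\mathcal T_p}a_j\,\ee((j-\tau)x).
\]
In $\sum_\tau|P_\tau|^2$, the term $a_j\bar a_l\,\ee((j-l)x)$ appears once for each $\tau$ such that $j-\tau$ and $l-\tau$ both have residues in $\mathcal S$. There is one such $\tau$ if $j\ne l$, and there are $p+1$ if $j=l$. The sum is therefore the stated function.
\end{proof}

\emph{Step 1: the frequency set.} The number $p'=p^{2/3}$ is a power of $4$, and $p'\le p/2$. Let $\mathcal F$ consist of the residues modulo $q$ of
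\[
\{0,\dots,p-1\}\cup\mathcal T_{p'}\cup\mathcal T_p
\]
and their negatives. Then $|\mathcal F|\le2(4p+4)\le9p$.

A non-increasing $f$ with values in $[0,1]$ is a nonnegative combination of indicators of sets $\{0,\dots,l-1\}$, with total weight at most one. So it suffices to treat one such indicator. The case $l=q$ is a constant. For $1\le l<q$, the indicator is $d\mapsto\mathbb I_I(d/q)$, where $\mathbb I_I$ is the indicator of the arc $I=[0,l/q)$ of $\mathbb R/\mathbb Z$.

\emph{Step 2: smoothing at two scales.} Put
\[
n_1=p,\quad w_1=p^{-5/6},\qquad n_2=p^{4/3},\quad w_2=p^{-7/6}.
\]
For $i=1,2$, let $m_i=n_i/4$, an integer. Let $J_i$ be the multiple of $(\sin\pi m_ix/\sin\pi x)^8$ with integral one. It is a nonnegative trigonometric polynomial of degree less than $n_i$. Before normalization, it is at least $(2m_i/\pi)^8$ for $|x|\le1/(2m_i)$ and at most $(2|x|)^{-8}$ for $|x|\le1/2$. So the mass of $J_i$ outside $[-w_i,w_i]$ is $O((n_iw_i)^{-7})$. Since $n_iw_i=p^{1/6}$, both masses are at most
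\[
\epsilon=C_2\,p^{-7/6}
\]
for an absolute constant $C_2$.

Let $I_t$ be the set of points at distance greater than $t$ from the complement of $I$. It may be empty. Define
\[
\sigma_1=\mathbb I_{I_{3w_1}}*J_1,\qquad \sigma_2=\mathbb I_{I_{w_2}}*J_2 .
\]
The tail bound gives, pointwise,
\[
0\le\sigma_1\le\mathbb I_{I_{2w_1}}+\epsilon,\qquad \mathbb I_{I_{2w_2}}-\epsilon\le\sigma_2\le\mathbb I_I+\epsilon .
\]
Since $w_2\le w_1$, the functions
\[
f_2=\sigma_2-\sigma_1+2\epsilon,\qquad f_3=\mathbb I_I-\sigma_2+\epsilon
\]
are nonnegative, and
\begin{equation}\label{eq:split}
\mathbb I_I+3\epsilon=\sigma_1+f_2+f_3 .
\end{equation}

\emph{Step 3: the three pieces.} Membership in $\mathcal C(\mathcal F)$ below refers to the restriction to the points $x=d/q$.

(a) The polynomial $\sigma_1$ is nonnegative and has degree less than $p$. By the Fej\'er--Riesz theorem, $\sigma_1\in\mathcal C(\mathcal F)$.

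(b) The polynomial $f_2$ is nonnegative and has degree less than $n_2=p'^2<q_{p'}$. Its integral is $|I_{w_2}|-|I_{3w_1}|+2\epsilon\le6w_1+2\epsilon$. Write $f_2=|P|^2$ by the Fej\'er--Riesz theorem. Then $\sum_j|a_j|^2$ equals this integral. Lemma~\ref{lem:singer} for $p'$ gives
\[
f_2+p'(6w_1+2\epsilon)\in\mathcal C(\mathcal F).
\]

(c) The degree of $\sigma_2$ is less than $q$, so its average over the points $d/q$ equals its integral. The average of $f_3$ over these points is thus $|I|-|I_{w_2}|+\epsilon\le2w_2+\epsilon$. Choose $P$ with frequencies in $\{0,\dots,q-1\}$ such that $P(d/q)=\sqrt{f_3(d/q)}$ for all $d$. By the discrete Parseval identity, $\sum_j|a_j|^2$ equals this average. Lemma~\ref{lem:singer} for $p$ gives
\[
f_3+p(2w_2+\epsilon)\in\mathcal C(\mathcal F).
\]

Adding the three pieces and using~\eqref{eq:split}, we get $\mathbb I_I+a\in\mathcal C(\mathcal F)$ with
\[
a=3\epsilon+p'(6w_1+2\epsilon)+p(2w_2+\epsilon).
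\]
Since $p'w_1=pw_2=p^{-1/6}$ and $p\epsilon=C_2p^{-1/6}$, we have $a\le(8+6C_2)p^{-1/6}$. This proves the proposition with $C_0=8+6C_2$.

\end{document}
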